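# Limits to Embedding Information onto a Finite-Dimensional Driven System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driven system with the unique solution property can embed its left-infinite inputs in its space of left-infinite solutions. We ask whether finitely many states suffice when the input is a scalar observation of a finite-dimensional dynamical system whose state is determined by the past observations. In general they do not. Every homeomorphism of a finite-dimensional compact metric space with positive entropy and countably many periodic points has a dense set of such continuous observations that no finite-dimensional driven system with the unique solution property embeds with any finite number of lags. For these observations, no finite-dimensional continuous observer converges from all initial points of the source, even if it is time-varying. For diffeomorphisms with countably many periodic points and a non-attracting hyperbolic periodic point, we determine exactly which moduli of continuity allow the embedding to fail. For $\alpha$-Hölder observations of diffeomorphisms of compact $d$-manifolds, the state dimension needed in the worst case lies between $d/(2\alpha)-1$ and $2d/\alpha+1$.

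## 1 Introduction

A machine that follows a changing environment cannot keep everything it has seen. It keeps a few numbers and revises them with each measurement. Whether the measurements contain enough information is one question, and whether that information can be gathered in this way is another. In this paper we find that the two questions can have different answers.

The machines we consider are driven systems
$$x_{n+1}=g(u_n,x_n),\qquad u_n\in U,\ x_n\in X, \tag{1}$$
where $U$ and $X$ are compact and $g$ is continuous. Following Manjunath [1], $g$ has the *unique solution property* (USP), also called the echo state property, if every bi-infinite input has exactly one bi-infinite solution. The state $x_0$ is then a continuous function $h(\overleftarrow u)$ of the past input $\overleftarrow u=(\dots,u_{-2},u_{-1})$. Theorem 2 of [1] shows that the causal mapping $H(\overleftarrow u)=(\dots,x_{-1},x_0)$ is an embedding when each $g(\cdot,x)$ is injective.

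The map $H$ uses infinitely many states, whereas a readout can use only finitely many. Remark 5 of [1] therefore proposes the truncations
$$H_k(\overleftarrow u)=(x_{-k+1},\dots,x_0)$$
for restricted sets of inputs. When the inputs are the full states of an invertible dynamical system, $H_2$ suffices [2]. We ask how far this extends to partial observations. Let $T:W\to W$ be a homeomorphism and $\theta:W\to\mathbb R$ a continuous observation, and put
$$\iota_\theta(w)=\big(\dots,\theta(T^{-2}w),\theta(T^{-1}w)\big).$$
We call $\theta$ *distinguishing* if $\iota_\theta$ is injective. In that case $H\circ\iota_\theta$ embeds $W$ already for $g(u,x)=u$. If $W$ is finite-dimensional, can one choose a finite-dimensional $g$ with the USP and a finite $k$ so that $H_k\circ\iota_\theta$ embeds $W$?

Earlier work gives positive answers under genericity or smoothness. Delay coordinates work for generic smooth observations [3, 4], and for generic continuous ones under a condition on periodic points [5]. Embedding results for reservoirs appear in [6, 7]. For a prescribed distinguishing observation, the closest results come from the theory of Kazantzis–Kravaris/Luenberger observers [8], whose relation to reservoirs is explained in [9]. In discrete time, Brivadis, Andrieu and Serres [10] obtain an injective $h\circ\iota_\theta$ from $d+1$ complex linear filters, for a $d$-dimensional source with $C^1$ and Lipschitz data. Álvarez-López, Ortega and Rossmannek [11] characterize when a sufficiently contracting continuous-time network gives a $C^1$ embedding in $\mathbb R^{2d+1}$. On the negative side, Kan's example in [4] shows that topological dimension does not control *linear* projections. We know of no earlier example that excludes all nonlinear driven systems.

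Our first main result (Theorem 1) provides such examples. Suppose $W$ is finite-dimensional and $T$ has positive entropy and countably many periodic points, as does a hyperbolic toral automorphism. Then a dense set of distinguishing observations defeats every finite-dimensional $g$ with the USP and every $k$. These observations also defeat every continuous finite-dimensional observer, even a time-varying one started at a chosen state.

The reason is that the observation can encipher the state. Each bit of the state is transmitted as the sign of a unit vector, and this vector, the key, is sent immediately afterwards. The keys are themselves functions of other bits. With the whole record one deciphers everything. A recursive machine must hold the signed vector until the key arrives, and the Borsuk–Ulam theorem supplies a key for which it cannot. It then fails to learn the very bits that would have told it the keys in advance.

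The second main result (Theorem 2) shows what prevents this. If no $D+1$ samples of a compact set of scalar inputs can vary freely, then $2D+1$ uncoupled contracting scalar units embed that set through $h$ alone. For diffeomorphisms with countably many periodic points and a non-attracting hyperbolic periodic point, the two theorems give an exact threshold (Corollary 1). Every distinguishing observation with modulus of continuity $\omega$ can be embedded in finite dimension if and only if
$$\limsup_{t\to0}\frac{\log\omega(t)}{\log t}>0 .$$
For $\alpha$-Hölder distinguishing observations of any diffeomorphism of a compact $d$-manifold, $2\lfloor d/\alpha\rfloor+1$ units suffice. The final result (Theorem 3) shows that the order $d/\alpha$ is necessary for suitable translations of the torus. Thus no bound depending on $d$ alone, such as Takens' $2d+1$, holds for all Hölder observations.

Some of our tools are borrowed. Antipodal arguments are a standard source of lower bounds for continuous encodings [12]. The perturbation argument in Lemma 5 adapts that of Jaworski's theorem (see [13, 5]). The use of $2D+1$ staggered quantizers together with Baire's theorem comes from the superposition theorem of Kolmogorov, Ostrand and Kahane [14–16].

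Section 2 fixes the definitions. Section 3 constructs the observations that cannot be embedded. Section 4 proves the upper bound and the threshold, and Section 5 proves the Hölder lower bound. Section 6 concludes.

## 2 Preliminaries

**Setting.** Throughout, $(W,\rho)$ is a compact metric space and $T:W\to W$ is a homeomorphism. Manifolds are compact, Riemannian and without boundary. We write $\dim$ for covering dimension and use the standard theorems of dimension theory from [17]. A driven system for $\theta$ is a continuous map $g:U\times X\to X$, where $U$ is a compact interval containing $\theta(W)$ and $X$ is a nonempty compact metric space.

**Notation.** The space of left-infinite sequences in $U$, with the product topology, is $\overleftarrow U$. We write $g_u=g(u,\cdot)$. If $g$ has the USP, then by [1, Theorem 1 and Lemma 5] the map $h=h_g$ is continuous and
$$g_{u_{-1}}\circ\cdots\circ g_{u_{-n}}(x)\longrightarrow h(\overleftarrow u)\quad\text{uniformly in }\overleftarrow u\text{ and }x. \tag{2}$$

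A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ that tends to $0$ at $0$. We say $\theta$ has modulus $\omega$ if $|\theta(w)-\theta(w')|/\omega(\rho(w,w'))$ is bounded over $w\ne w'$.

**Definition 1.** The *state dimension* $\operatorname{sd}(\theta)$ is the least $N$ for which some driven system with the USP and $X\subset\mathbb R^N$ makes $h\circ\iota_\theta$ injective. It is $\infty$ if there is no such $N$.

Lags can be absorbed into the state.

**Lemma 1.** *Let $g$ have the USP and let $H_k\circ\iota_\theta$ be injective. Then some driven system $g'$ on $X\times U^{k-1}$ has the USP and makes $h_{g'}\circ\iota_\theta$ injective.*

**Proof.** For $k\ge2$ put $g'(u,(x,v_1,\dots,v_{k-1}))=(g(v_1,x),v_2,\dots,v_{k-1},u)$. Its only solution has the value $(x_{-k+1},u_{-k+1},\dots,u_{-1})$ at time $0$. By (1), this value determines $H_k$. ∎

Every finite-dimensional compact metric space embeds in some $\mathbb R^N$. Hence $\operatorname{sd}(\theta)=\infty$ means that $H_k\circ\iota_\theta$ is non-injective for every $k$ and every finite-dimensional driven system with the USP.

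**Separating pairs.** We say $\theta$ *separates* $Q\subset W\times W$ if $\iota_\theta(w)\ne\iota_\theta(w')$ for all $(w,w')\in Q$. For compact $Q$ this is an open condition on $\theta\in C(W)$.

**Lemma 2.** *Let $V,V'\subset W$ and $n_1,\dots,n_M\ge1$, and put $\Gamma(v)=(\theta(T^{-n_i}v))_{i\le M}$. Suppose $\chi_i$ equals $1$ on $T^{-n_i}V$, and vanishes on $T^{-n_l}V$ for $l\neq i$ and on every $T^{-n_l}V'$. If $\Gamma(V')-\Gamma(V)$ is Lebesgue null, then $\theta+\sum t_i\chi_i$ separates $V\times V'$ for almost every $t\in\mathbb R^M$.*

**Proof.** The perturbation translates $\Gamma(V)$ by $t$ and does not move $\Gamma(V')$. ∎

**Observers.** An *$N$-dimensional observer* consists of a set $X\subset\mathbb R^N$, a point $x_0\in X$, continuous maps $g_n:U\times X\to X$, and continuous readouts $f_n$ from $X$ to a metric space containing $(W,\rho)$. For $w\in W$ put $x_0(w)=x_0$ and $x_{n+1}(w)=g_n(\theta(T^nw),x_n(w))$. The observer *converges* if $\rho(f_n(x_n(w)),T^nw)\to0$ for every $w$. Neither uniformity nor the USP is required.

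## 3 Observations That Cannot Be Embedded

Here we construct the observations described in the introduction. We treat a topological case and a smooth case together.

**Theorem 1.** *Let $T$ have at most countably many periodic points.*

*(a) Suppose $\dim W<\infty$ and $T$ has positive topological entropy. Then a dense set of $\theta\in C(W)$ are distinguishing, satisfy $\operatorname{sd}(\theta)=\infty$, and admit no convergent observer of any finite dimension.*

*(b) Suppose $T$ is a $C^1$ diffeomorphism of a manifold and has a non-attracting hyperbolic periodic point. Let $\omega$ be a modulus with $\log\omega(t)/\log t\to0$ as $t\to0$. Then a dense set of $\theta\in C(W)$ are distinguishing, have modulus $\omega$, and satisfy $\operatorname{sd}(\theta)=\infty$.*

An example of a modulus allowed in (b) is $\omega(t)=t^{1/\log\log(1/t)}$ for small $t$. The proof occupies the rest of this section. We write $d=\dim W$.

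### 3.1 A wandering Cantor set

We first find a Cantor set $C\subset W$ such that the sets $C_n=T^{-n}C$ satisfy
$$C_n\cap C_m=\emptyset\ \text{ for all integers } n\ne m,\qquad \operatorname{diam}C_n\to0\ \text{ as }n\to+\infty. \tag{3}$$

**Case (a).** Take an ergodic measure $\mu$ of positive entropy, and let $W_0$ be its support. Blanchard, Host and Ruette [18] prove that for a homeomorphism of a compact metric space with such a measure, almost every point is asymptotic to uncountably many points. We apply this to $T^{-1}$ on $W_0$. It gives a point $z$ whose backward orbit visits every nonempty open subset of $W_0$ infinitely often, and for which
$$\{y\in W_0:\rho(T^{-n}y,T^{-n}z)\to0\}$$
is uncountable. This Borel set carries a nonatomic probability measure. By Egorov's theorem the convergence is uniform on a compact subset of positive measure, and that subset contains a Cantor set $C$. Thus $\operatorname{diam}C_n\to0$, and
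$$\text{every nonempty open subset of }W_0\text{ contains }C_n\text{ for arbitrarily large }n. \tag{4}$$
If $y$ and $T^py$ both belonged to $C$ for some $p\ne0$, then $\rho(T^{-n}z,T^pT^{-n}z)\to0$. This would make $T^p$ the identity on $W_0$, contradicting positive entropy. So (3) holds.

**Case (b).** Let $O$ be the periodic orbit. Its local unstable manifold contains a $C^1$ arc $J$, disjoint from $O$, whose backward iterates approach $O$ uniformly with diameters tending to $0$. No point of $J$ is periodic. After shortening $J$ we therefore have $J\cap T^{-n}J=\emptyset$ for all $n\ge1$. Let $C\subset J$ be a bi-Lipschitz copy of the middle-thirds set. Then (3) holds. The set $Z=O\cup\bigcup_{n\ge1}C_n$ is compact, and each $C_n$ with $n\geq1$ is clopen in $Z$.

In both cases we may replace $C$ by any $C_m$ without losing these properties.

### 3.2 The cipher

Fix a homeomorphism $b=(b_1,b_2,\dots):C\to\{\pm1\}^{\mathbb N}$. Sequences that first differ in place $l$ are given distance $2^{-l}$. In case (b) we take $b$ to be Hölder.

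The sets $I_j=\{2^j(2i-1):i\ge1\}$, $j\ge1$, are disjoint and consist of even numbers. Use the bits with indices in $I_j$ as the binary digits of a point of $[0,1]^j$, and apply a Lipschitz surjection onto the unit sphere $\mathbb S^j\subset\mathbb R^{j+1}$. This defines the *key* $s_j:C\to\mathbb S^j$, which is continuous, and Hölder in case (b). The keys can be prescribed independently of one another, and none depends on an odd-numbered bit.

Let $\tau$ be the sequence $1,1,2,1,2,3,\dots$. It takes every value infinitely often, and $\tau(j)\le j$. Divide $\{1,2,\dots\}$ into consecutive *blocks* $B_1,B_2,\dots$ with $|B_j|=2j+2$. Define functions $e_n:C\to[-1,1]$ by requiring that the numbers $e_n(c)$, $n\in B_j$, listed in order of decreasing $n$, form the vector
$$\big(b_{\tau(j)}(c)\,s_j(c),\ s_j(c)\big). \tag{5}$$
Decreasing $n$ is the order in which the observations $\theta(T^{-n}c)$ arrive.

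**Definition 2.** An observation $\theta$ is *enciphering* if there are $a_n\in\mathbb R$ and $\varepsilon_j>0$ such that $\theta(T^{-n}c)=a_n+\varepsilon_je_n(c)$ for all $j\geq1$, $n\in B_j$ and $c\in C$.

**Lemma 3.** *An enciphering observation separates any two distinct points of the same $C_m$, $m\in\mathbb Z$.*

**Proof.** The vector (5) determines $b_{\tau(j)}(c)$. Two distinct points of $C$ differ in some bit, so their vectors (5) differ for infinitely many $j$. In particular $e_n$ distinguishes them for some $n>m$. ∎

Let $\delta_N>0$ be the distance between the two halves of $C$ on which $b_{2N+1}=1$ and $b_{2N+1}=-1$.

**Lemma 4.** *Let $\theta$ be enciphering, $N\geq 1$ and $x\in X\subset\mathbb R^N$. Let $G_1,\dots,G_n:U\times X\to X$ be continuous, and put*
$$\Phi(c)=G_1(\theta(T^{-1}c),\cdot)\circ\cdots\circ G_n(\theta(T^{-n}c),\cdot)(x).$$
*Then there are $c,c'\in C$ with $\rho(c,c')\ge\delta_N$ and $\Phi(c)=\Phi(c')$.*

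**Proof.** Let $B_J$ be the block containing $n$. We choose $\sigma_j\in\mathbb S^j$ for $j=J,J-1,\dots,N$, making no choice if $J<N$. We do so in such a way that the state after block $j$ is the same for all $c$ with $s_i(c)=\sigma_i$ for $j\le i\le J$.

Suppose the state before block $j$ has been fixed. For $j=J$ it is $x$. Feed in the first half of the block, with an arbitrary $s\in\mathbb S^j$ in place of $b_{\tau(j)}s_j$. These inputs lie in $U$, because $b_{\tau(j)}s_j$ takes every value in $\mathbb S^j$ up to sign and the pieces $C_n$ are mapped into $U$; more precisely, $b_{\tau(j)}s_j$ is onto $\mathbb S^j$ as soon as $\tau(j)\notin I_j$, and this holds since $\tau(j)\le j<2^j$. The resulting state is a continuous function $\mathbb S^j\to\mathbb R^N$. If the run begins inside the block, this function simply ignores the coordinates that were missed.

Since $j\ge N$, the Borsuk–Ulam theorem gives $\sigma_j$ such that the function has the same value at $\sigma_j$ and $-\sigma_j$. When $s_j(c)=\sigma_j$, the state after the first half therefore does not depend on $b_{\tau(j)}(c)$. The second half depends only on $\sigma_j$. This completes the step.

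Choose $c$ with $s_j(c)=\sigma_j$ for $N\le j\le J$, and obtain $c'$ by changing bit $2N+1$. The two points have the same keys, so their states agree after all blocks with $j\ge N$. The remaining blocks involve only keys and bits numbered below $N$, so they supply identical inputs. ∎

### 3.3 Construction of the observation

We call the sets $C_n$ with $n\ge1$ *pieces*. Let $q:W\to W^*$ collapse each piece to a point. By (3) this decomposition is upper semicontinuous, so $W^*$ is compact and metrizable. The same holds if only some of the pieces are collapsed. The space $W^*$ is the union of a countable set and a copy of a subset of $W$, so $\dim W^*\le d+1$.

Let $\mathcal A$ be the space of functions that are constant on each piece and are continuous in case (a), or Lipschitz in case (b). It is a Banach space under the supremum norm or the Lipschitz norm, respectively. We need three facts.

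**(F1)** *Given finitely many points with distinct images under $q$, some $\chi\in\mathcal A$ equals $1$ near the first and $0$ near the others.*

In case (a), use Urysohn's lemma on $W^*$. In case (b), the union of $Z$ and the given points has a countable compact, hence zero-dimensional, image under $q$. It therefore splits into two disjoint compact unions of fibres of $q$, one containing the first point and one containing the others. Take a Lipschitz function equal to $1$ near the former and $0$ near the latter.

**(F2)** *Given $\theta_*\in C(W)$ and $\eta>0$, after replacing $C$ by a suitable $C_m$ there is $\theta_0\in\mathcal A$ within $\eta$ of $\theta_*$.*

In case (a), take $m$ so large that $\theta_*$ oscillates by less than $\eta$ on each piece. Each fibre of $q$ then has a saturated open neighbourhood with the same property, and a partition of unity on $W^*$ gives $\theta_0$. In case (b), approximate $\theta_*$ by a Lipschitz function that is constant near each point of $O$, and take $m$ large.

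**(F3)** *For each $j$ there is a continuous $\varphi_j$ that equals $e_n\circ T^n$ on $C_n$ for $n\in B_j$ and is constant on every other piece. In case (b) it is Hölder, and locally Lipschitz off $\bigcup_{n\in B_j}C_n$.*

In case (a), collapse only the other pieces and use Tietze's theorem. In case (b), the prescribed function $\varphi$ on $\bigcup_{n\in B_j}C_n$ is Hölder, with some exponent $\beta\le 1$ and constant $\Lambda$. Its McShane extension $w\mapsto\min_y\{\varphi(y)+\Lambda\rho(w,y)^\beta\}$ has the required regularity. Multiply it by a Lipschitz function equal to $1$ on these pieces and $0$ on the rest of $Z$.

Call $\theta$ *admissible* if it is an element of $\mathcal A$ plus a finite linear combination of the $\varphi_j$. The finitely many pieces in the blocks involved are called *exceptional*. Put $M=2d+3$ and
$$\Omega=\{(w,w'):w\neq w'\}\setminus\bigcup_{m>-M}C_m\times C_m .$$
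By (3), $\Omega$ is open in $W\times W$.

**Lemma 5.** *If $\theta$ is admissible, then $\theta+f$ separates $\Omega$ for a residual set of $f\in\mathcal A$.*

**Proof.** It suffices to cover $\Omega$ by countably many compact sets $V\times V'$, each separated by $\theta+f$ for a dense set of $f$. Fix $(w,w')\in\Omega$, and suppose first that neither point is periodic. We choose $1\le n_1<\dots<n_M$ with two properties:

(i) the $2M$ points $q(T^{-n_i}w)$, $q(T^{-n_i}w')$ are distinct, and none is the image of an exceptional piece;

(ii) neither $w$ nor $w'$ lies in a set $C_m$ with $1-n_M\le m\le-n_1$.

If $w$ and $w'$ lie in a common $C_m$, then $m\le-M$ and $n_i=i$ works. Otherwise $q(T^{-n}w)\ne q(T^{-n}w')$ for every $n$, and each of these two sequences is injective. We may then choose $n_1,n_2,\dots$ successively large.

Take compact neighbourhoods $V\ni w$ and $V'\ni w'$ so small that the following hold. The $2M$ sets $q(T^{-n_i}V)$, $q(T^{-n_i}V')$ are disjoint and avoid the images of the exceptional pieces. The sets $V,V'$ avoid the $C_m$ in (ii). Finally, (F1) provides functions $\chi_i\in\mathcal A$ as in Lemma 2.

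Given $f\in\mathcal A$, form $\Gamma$ from $\theta+f$. By Lemma 2, it remains to make $\Gamma(V')-\Gamma(V)$ null by an arbitrarily small change of $f$.

In case (b) no change is needed. The map $\Gamma$ is Lipschitz on $V\cup V'$, so the difference set has Hausdorff dimension at most $2d<M$.

In case (a), property (ii) implies that the maps $q\circ T^{-n_i}$ all have the same fibres on $V\cup V'$. By (i), $\Gamma$ is constant on these fibres. Thus $\Gamma$ factors through a compact space of dimension at most $d+1$. On that space, approximate it uniformly by a map $\widetilde\Gamma$ into a polyhedron of dimension at most $d+1$. The differences $\widetilde\Gamma_i-\Gamma_i$ define a small continuous function on the union of the disjoint closed sets $q(T^{-n_i}(V\cup V'))$. Extend it to $W^*$ without increasing its norm, and add it to $f$. This replaces $\Gamma$ by $\widetilde\Gamma$, whose difference set lies in finitely many affine subspaces of dimension at most $2d+2<M$.

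Next suppose exactly one of the points, say $w'$, is periodic. Take $V'=\{w'\}$ and run the argument with $V$ alone, choosing the $\chi_i$ to vanish on the orbit of $w'$. This is possible because no piece contains a periodic point. The set $\Gamma(V')$ is now a single point. If both points are periodic, take $V=\{w\}$ and $V'=\{w'\}$, and add a small multiple of a function from (F1) that distinguishes $T^{-1}w$ from $T^{-1}w'$.

There are countably many periodic points, so Lindelöf's theorem gives the required countable cover. ∎

**Proof of Theorem 1.** In case (a), let $\|\cdot\|$ be the supremum norm. In case (b), add to it the supremum of $|f(w)-f(w')|/\omega(\rho(w,w'))$. The hypothesis on $\omega$ says that, for each $\beta>0$, we have $\omega(t)\ge t^\beta$ for small $t$. So admissible functions have finite norm, and on $\mathcal A$ the norm $\|\cdot\|$ is dominated by a multiple of the norm of $\mathcal A$.

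Given $\theta_*$ and $\eta$, take $\theta_0$ from (F2). Write $\Omega=\bigcup_jQ_j$ with $Q_j$ compact. Using Lemma 5, define successively
$$\theta_j=\theta_{j-1}+\varepsilon_j\varphi_j+f_j,\qquad \varepsilon_j>0,\ f_j\in\mathcal A,$$
so that $\theta_j$ separates $Q_j$ and
$$\|\theta_j-\theta_{j-1}\|\le2^{-j}\min(\eta,\gamma_1,\dots,\gamma_{j-1}).$$
Here $\gamma_i>0$ is chosen so that every continuous function uniformly within $\gamma_i$ of $\theta_i$ separates $Q_i$.

The limit $\theta$ is within $2\eta$ of $\theta_*$, separates $\Omega$, and has modulus $\omega$ in case (b). On $C_n$ with $n\in B_j$, every term other than $\varepsilon_j\varphi_j$ is constant. So $\theta$ is enciphering, and by Lemma 3 it is distinguishing.

Let $g$ have the USP with $X\subset\mathbb R^N$. Apply Lemma 4 with every $G_i=g$ and let $n\to\infty$. By (2), the maps $\Phi$ converge uniformly to $h\circ\iota_\theta$ on $C$. By compactness, there are $c,c'\in C$ with $\rho(c,c')\ge\delta_N$ and $h(\iota_\theta c)=h(\iota_\theta c')$. Hence $\operatorname{sd}(\theta)=\infty$.

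Finally, in case (a) consider an $N$-dimensional observer and its error $E_n(w)=\rho(f_n(x_n(w)),T^nw)$. Lemma 4 with $G_i=g_{n-i}$ gives $c,c'$ at distance at least $\delta_N$ with $x_n(T^{-n}c)=x_n(T^{-n}c')$. So $E_n\ge\delta_N/2$ somewhere on $C_n$. By (4), for each $m$ the open set
$$\{w\in W_0:E_n(w)>\delta_N/3\text{ for some }n\ge m\}$$
is dense in $W_0$. By Baire's theorem, $\limsup_nE_n(w)\ge\delta_N/3$ for a residual set of $w\in W_0$. ∎

**Remark 1.** Some hypothesis on $T$ is needed. If $T^p$ is the identity, a delay line of length $p$ embeds $W$ for every distinguishing observation. Also, "dense" cannot be replaced by "residual", since $2d+1$ delays suffice for a generic continuous observation under our hypotheses [5].

## 4 Embedding Thin Sets of Inputs

The cipher needs keys with arbitrarily many free coordinates. We now show that a bound on this freedom guarantees an embedding, without any metric assumption.

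**Definition 3.** A compact set $Y\subset\overleftarrow U$ is *$D$-thin* if its projection onto any $D+1$ distinct coordinates has empty interior in $\mathbb R^{D+1}$.

**Theorem 2.** *Let $U$ be a compact interval and let $Y\subset\overleftarrow U$ be $D$-thin. There are continuous maps $g_1,\dots,g_{2D+1}:U\times[0,1]\to[0,1]$, each $\frac12$-Lipschitz in the state, such that*
$$g(u,x)=\big(g_1(u,x_1),\dots,g_{2D+1}(u,x_{2D+1})\big)$$
*has the USP and $h_g$ is injective on $Y$. For some $D$-thin sets, no state space in $\mathbb R^{2D}$ suffices.*

We may take $U=[0,1]$. The proof uses scalar systems that forget exactly. A *chain* for $g$ is a finite sequence of pairs $(u_i,x_i)$ with $x_{i+1}=g(u_i,x_i)$.

**Definition 4.** Let $\mathcal N$ consist of the continuous maps $g:U\times[0,1]\to(0,1)$, with Lipschitz constant less than $\frac12$ in the state, for which there are a closed set $\Sigma\subset U\times[0,1]$ and an integer $k\ge1$ such that:

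(i) $g_u$ is constant near $x$ whenever $(u,x)\notin\Sigma$;

(ii) no chain of $k$ terms lies in $\Sigma$.

Constant maps with values in $(0,1)$ belong to $\mathcal N$. For $g\in\mathcal N$, any composition of $k$ maps $g_u$ is locally constant on $[0,1]$, hence constant. So $h_g$ depends only on the last $k$ inputs.

**Lemma 6.** *Let $A\subset U$ be finite and $m\ge0$. Every $g\in\mathcal N$ can be uniformly approximated by maps $g'\in\mathcal N$ such that, for inputs in $\overleftarrow A$, the value of $h_{g'}$ determines the last $m$ inputs.*

**Proof.** By induction, it suffices to assume that $g$ has this property for $m$ and to approximate it by a map that has it for $m+1$. The set $P=h_g(\overleftarrow A)$ is finite, and $g(A\times P)\subset P$. By (ii) and compactness, there is $\gamma>0$ such that
$$\text{no }k\text{ points }(u_i,x_i)\in\Sigma\text{ satisfy }|x_{i+1}-g(u_i,x_i)|\le\gamma\text{ for all }i<k. \tag{6}$$

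Take $0<\eta<\gamma/4$ so small that the intervals $J_p=[p-3\eta,p+3\eta]$, $p\in P$, are disjoint and lie in $(0,1)$. Let $\pi:[0,1]\to[0,1]$ be the continuous map that fixes $0$ and $1$, equals $p$ on $J_p$, and is affine on the remaining intervals. Then $|\pi(x)-x|\le3\eta$. For small $\eta$, the map $g(u,\pi(x))$ still has Lipschitz constant less than $\frac12$ in $x$.

Let $\beta_p$ be the trapezoidal function equal to $1$ on $[p-\eta,p+\eta]$ and to $0$ outside $[p-2\eta,p+2\eta]$. Choose continuous $\chi_a:U\to[0,1]$, $a\in A$, with disjoint supports and $\chi_a(a)=1$, such that $|g(u,p)-g(a,p)|<\eta/2$ for $u\in\operatorname{supp}\chi_a$ and $p\in P$. Put
$$g'(u,x)=g(u,\pi(x))+\sum_{a\in A,\,p\in P}c(a,p)\chi_a(u)\beta_p(x).$$
We choose $|c(a,p)|<\eta/2$ so small that $g'$ has values in $(0,1)$ and Lipschitz constant less than $\frac12$. We also make the numbers $g(a,p)+c(a,p)$ pairwise distinct. Then $|g'-g|\le2\eta$.

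Condition (i) holds for $g'$ with the closed set $\Sigma_1\cup\Sigma_2$, where
$$\Sigma_1=\Big\{(u,x):(u,\pi(x))\in\Sigma,\ x\notin\textstyle\bigcup_p\operatorname{int}J_p\Big\},$$
$$\Sigma_2=\Big\{(u,x):u\in\textstyle\bigcup_a\operatorname{supp}\chi_a,\ \ \eta\le|x-p|\le2\eta\text{ for some }p\in P\Big\}.$$
After a step from $\Sigma_2$, the state is at distance less than $\eta$ from $P$. The next term of the chain then lies in neither set. So a chain for $g'$ in $\Sigma_1\cup\Sigma_2$ has all its terms in $\Sigma_1$, except possibly the last. A chain of $k$ terms in $\Sigma_1$ would give points $(u_i,\pi(x_i))\in\Sigma$ with
$$|\pi(x_{i+1})-g(u_i,\pi(x_i))|\le3\eta+\eta/2<\gamma,$$
contradicting (6). Thus (ii) holds with $k+1$, and $g'\in\mathcal N$.

Let $\{x_n\}$ be the solution of $g$ for an input in $A$. Substitution shows that $x'_n=x_n+c(u_{n-1},x_{n-1})$ is the solution of $g'$. Hence $x_0'=g(u_{-1},x_{-1})+c(u_{-1},x_{-1})$ determines $u_{-1}$ and $x_{-1}$. By assumption, $x_{-1}$ determines the preceding $m$ inputs. ∎

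**Proof of Theorem 2.** Let $\mathcal G$ be the uniform closure of $\mathcal N$. Its elements are $\frac12$-Lipschitz in the state. They therefore have the USP and satisfy $\|h_g-h_{g'}\|_\infty\le2\|g-g'\|_\infty$.

Let $\mathcal O_m\subset\mathcal G^{2D+1}$ consist of the tuples whose map $h$ distinguishes all $\overleftarrow u,\overleftarrow v\in Y$ with $\max_{1\le l\le m}|u_{-l}-v_{-l}|\ge1/m$. These pairs form a compact set, so $\mathcal O_m$ is open. By Baire's theorem it suffices to prove that $\mathcal O_m$ is dense.

Start with $g_1,\dots,g_{2D+1}\in\mathcal N$. Take a large $n>2m$ and let $A=\{0,1/n,\dots,1\}$. Replace each $g_i$ by a nearby $g_i'$ from Lemma 6. Choose $k\ge m$ so that every $h_{g_i'}$ depends only on the last $k$ inputs.

For each $i$, choose a set $L_i$ of thresholds, one in each interval $((l-1)/n,l/n)$. We require all thresholds to be distinct. We also require that no element of $Y$ has $D+1$ distinct thresholds among its last $k$ entries. By thinness, these requirements exclude only finitely many closed nowhere dense sets of choices.

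Say that $i$ is *bad* for $\overleftarrow u$ if one of the last $k$ entries is within $\lambda$ of $L_i$. By compactness, for small $\lambda>0$ each element of $Y$ has at most $D$ bad indices. Let $\psi_i:U\to U$ be continuous, map each $[(l-1)/n,l/n]$ into itself, and take values in $A$ outside the $\lambda$-neighbourhood of $L_i$. Put $g_i''(u,x)=g_i'(\psi_i(u),x)$. This map belongs to $\mathcal N$, as one sees by pulling back $\Sigma$. It is close to $g_i$ when $n$ is large and $g_i'$ is close to $g_i$.

Given $\overleftarrow u,\overleftarrow v\in Y$, some index $i$ is bad for neither. If $h_{g_i''}(\overleftarrow u)=h_{g_i''}(\overleftarrow v)$, Lemma 6 gives $\psi_i(u_{-l})=\psi_i(v_{-l})$ for $l\le m$. Thus $|u_{-l}-v_{-l}|\le2/n<1/m$ for these $l$, and the new tuple lies in $\mathcal O_m$.

For the last assertion, realize the $D$-skeleton of the $(2D+2)$-simplex linearly in $[0,1]^{2D+1}$, and precede its points by zeros. The resulting set is $D$-thin. By the van Kampen–Flores theorem [19], it does not embed in $\mathbb R^{2D}$. ∎

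**Corollary 1.** *Let $T$ be a $C^1$ diffeomorphism of a $d$-manifold.*

*(i) Every distinguishing $\alpha$-Hölder observation, $0<\alpha\le1$, has $\operatorname{sd}(\theta)\le2\lfloor d/\alpha\rfloor+1$.*

*(ii) Suppose $T$ has at most countably many periodic points and a non-attracting hyperbolic periodic point. Then all distinguishing observations with modulus $\omega$ have finite state dimension if and only if $\limsup_{t\to0}\log\omega(t)/\log t>0$.*

**Proof.** Suppose $\theta$ has modulus $\omega$, and $\omega(t)\le t^\alpha$ along a sequence $t\to0$. Put $D=\lfloor d/\alpha\rfloor$ and fix $D+1$ times. The corresponding iterates of $T$ are Lipschitz. So $W$ is covered by $O(t^{-d})$ sets whose images under these iterates have diameter at most $t$. Along the sequence, the projection of $\iota_\theta(W)$ onto the chosen times has measure $O(t^{\alpha(D+1)-d})$, which tends to $0$. Hence $\iota_\theta(W)$ is $D$-thin, and Theorem 2 applies. This proves (i) and the "if" part of (ii). The "only if" part is Theorem 1(b). ∎

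## 5 The Cost of Hölder Observations

We next show that the order $d/\alpha$ in Corollary 1 is necessary. The obstruction is different from that of Section 3. If each of several input words returns a state to itself, then the USP prevents the system from remembering the order in which those words arrived.

**Theorem 3.** *Let $d,n\ge1$ be integers and $0<\alpha\le1$, with $2n\alpha<d$. There are a finite-order translation $T$ of the torus $\mathbb T^d$ and a distinguishing $\alpha$-Hölder observation $\theta$ with the following property. If a driven system has the USP and $H_k\circ\iota_\theta$ is injective, then*
$$\dim X+k-1\ge n.$$
*Consequently, the largest value of $\operatorname{sd}(\theta)$, over distinguishing $\alpha$-Hölder observations of $C^1$ diffeomorphisms of $d$-manifolds, lies between $d/(2\alpha)-1$ and $2d/\alpha+1$.*

Call a continuum in $[0,1]^n$ *crossing* if it meets two opposite faces. The following fact is classical.

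**Lemma 7.** *If $p:[0,1]^n\to X$ is continuous and $\dim X<n$, then some fibre of $p$ contains a crossing continuum.*

**Proof.** Let $P$ be the compact metric space of components of fibres of $p$. The induced map $P\to X$ has zero-dimensional fibres, so $\dim P<n$ by Hurewicz's theorem. If no component is crossing, the $n$ pairs of opposite faces have images that form $n$ pairs of disjoint closed sets in $P$. Since $\dim P<n$, there are partitions between these pairs with empty intersection. Their preimages contradict the fact that partitions between the opposite faces of a cube always have a common point [17]. ∎

The *flip* of $[0,1]^n\times[0,1]^n$ is the map $(a,a')\mapsto(a',a)$.

**Lemma 8.** *There is a zero-dimensional compact set $K\subset[0,1]^n\times[0,1]^n$ that is disjoint from its flip and meets $A\times A$ for every crossing continuum $A$.*

**Proof.** Let $F\subset\mathbb R$ be closed and nowhere dense, with complement of measure less than $1/(18n)$. Let $K_i$ consist of the pairs $(a,a')$ with $a_i\le\frac13$ and $a_i'\ge\frac23$ for which the $2n$ numbers
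$$a_i,\qquad a_i',\qquad a_l+a_i',\qquad a_l'+a_i\qquad(l\ne i) \tag{7}$$
all belong to $F$. These numbers are linear coordinates on $\mathbb R^{2n}$, so $K_i$ is compact and zero-dimensional.

If $A$ crosses in direction $i$, it carries a probability measure $\nu$ whose $i$th marginal is uniform on $[0,1]$. Under $\nu\otimes\nu$, each number in (7) has a density bounded by $1$. Hence
$$(\nu\otimes\nu)(K_i)>\frac19-\frac{2n}{18n}=0,$$
and $K_i$ meets $A\times A$.

The union of the $K_i$ and their flips is compact and zero-dimensional, and the flip acts freely on it. Cover it by finitely many clopen sets, each disjoint from its flip. From each of these remove the earlier sets and their flips, and let $K$ be the union of what remains. Then $K$ contains exactly one point of each orbit of the flip. Since $A\times A$ is invariant under the flip, it meets $K$. ∎

**Lemma 9.** *Let $K\subset\mathbb R^m$ be compact and zero-dimensional, and let $m\alpha<d$. Then every cube in $\mathbb R^d$ contains a compact set $E$ with an $\alpha$-Hölder homeomorphism $\kappa:E\to K$.*

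**Proof.** Fix an integer $B\ge3$. A cube of side $s$ is covered by $B^m$ open cubes of side $2s/B$. So a zero-dimensional compact subset splits into at most $B^m$ disjoint clopen sets, each within one of these cubes. Iterating embeds $K$ in $\{1,\dots,B^m\}^{\mathbb N}$. Points whose addresses share their first $l$ symbols are at distance $O((2/B)^l)$.

Put $\lambda=1/(2\lceil B^{m/d}\rceil)$. A cube in $\mathbb R^d$ contains $B^m$ disjoint closed copies of itself scaled by $\lambda$. So the address space embeds in the given cube, with addresses that first differ in place $l+1$ at distance at least a constant times $\lambda^l$. Let $E$ be the image of $K$. Since $m\alpha<d$, we have $2/B\le\lambda^\alpha$ for large $B$, and the inverse map is then $\alpha$-Hölder. ∎

**Proof of Theorem 3.** Fix an integer $M>2d/\alpha$ and an even $L\ge\max(3M,2n+4)$. Let $T$ be translation by $(1/L,0,\dots,0)$. Take $K$ from Lemma 8, and $\kappa:E\to K$ from Lemma 9 with $E$ in a cube of side less than $1/L$. The sets $T^lE$, $0\le l<L$, are disjoint. Let $Z$ be their union.

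For $a\in[0,1]^n$, let $\langle a\rangle$ be the word $(2,a_1,\dots,a_n,0,\dots,0)$ of length $L/2$. When $\kappa(e)=(a,a')$, define
$$\big(\theta_0(e),\theta_0(Te),\dots,\theta_0(T^{L-1}e)\big)=\langle a\rangle\langle a'\rangle .$$
This function is $\alpha$-Hölder on $Z$, and we extend it to an $\alpha$-Hölder function on $\mathbb T^d$. It separates distinct points of $Z$. Indeed, the letter $2$ shows where the words begin, and exactly one of $(a,a')$ and $(a',a)$ lies in $K$.

We now perturb $\theta_0$ by Lipschitz functions vanishing on $Z$. Let $w\notin Z$ and $w'\ne w$. There are distinct $n_1,\dots,n_M\in\{1,\dots,L\}$ with $T^{-n_i}w\ne T^{-n_l}w'$ for all $i,l$, since each choice excludes at most two other residues. For small compact neighbourhoods $V,V'$, there are Lipschitz functions $\chi_i$ as in Lemma 2 that vanish on $Z$. For any $\alpha$-Hölder observation, $\Gamma(V')-\Gamma(V)$ has Hausdorff dimension at most $2d/\alpha<M$. So an open dense set of perturbations separates $V\times V'$. Countably many such products cover all these pairs. By Baire's theorem, some perturbation $\theta$ is distinguishing. It is $\alpha$-Hölder and agrees with $\theta_0$ on $Z$.

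Let $g$ be a driven system for $\theta$ with the USP and $\dim X<n$. The interval $U$ contains $[0,2]$, so
$$p(a)=h(\dots\langle a\rangle\langle a\rangle)$$
defines a continuous map $[0,1]^n\to X$. By Lemma 7, $p$ has a constant value $x$ on some crossing continuum $A$. For every $a\in A$, feeding in $\langle a\rangle$ takes $x$ to $x$.

Choose $(a,a')\in K\cap(A\times A)$ and put $e=\kappa^{-1}(a,a')$. The input generated by $e$ alternates between $\langle a\rangle$ and $\langle a'\rangle$. It has a solution that equals $x$ at the beginning of every word, and by the USP this is its only solution. Therefore
$$h(\iota_\theta e)=x=h(\iota_\theta T^{L/2}e),$$
although $e\ne T^{L/2}e$. So injectivity of $h\circ\iota_\theta$ requires $\dim X\ge n$.

Lemma 1 and the inequality $\dim(X\times U^{k-1})\le\dim X+k-1$ give the assertion for $H_k$. For the final statement, take the largest integer $n<d/(2\alpha)$ and use Corollary 1(i). If there is no such $n\ge1$, the lower bound is trivial. ∎

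## 6 Conclusions

The causal mapping of [1] retains all the information in an input when the driven system is injective in its input variable. We have shown that no finite truncation of it need do so, even when the input comes from a finite-dimensional source and the driven system is designed for that source. The examples exist for every finite-dimensional homeomorphism with positive entropy and countably many periodic points. A bound on the number of samples that can vary freely restores the embedding, and Hölder continuity provides such a bound for smooth sources.

Two questions remain. The constants in Theorem 3 differ asymptotically by a factor of four, and we have not determined the correct one. Also, the lower bound there uses a map of finite order. We do not know whether the state dimension must grow like $1/\alpha$ for Hölder observations of a fixed hyperbolic system.
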